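# Set-Based Weisfeiler-Leman Refinement Captures the Tuple Hierarchy on Graphs Without Near-Twins

Claude

*Autonomous unpublished manuscript*

# Abstract

Higher-order graph neural networks become cheaper when they pass messages between sets of vertices instead of tuples. Vasileiou [2023] proved that this cannot add expressive power: $k$-WL refines its multiset variant, which refines its set variant. We prove a converse. The set variant, at an order polynomial in $k$, distinguishes every pair of graphs that $k$-WL distinguishes, provided that any two neighborhoods in one of the graphs differ in at least $d$ vertices. The constant $d$ does not depend on the size of the graphs or on the number of rounds. The algorithm needs no repeated vertices, padding or positional information. The theorem covers all sufficiently large primitive strongly regular graphs. The case of graphs with nearly equal neighborhoods remains open.

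# 1 Introduction

Graph neural networks (GNNs) that exchange messages along edges distinguish no more graphs than color refinement [Morris et al., 2019, Xu et al., 2019]. Higher-order architectures go further by following the $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL), which colors all $k$-tuples of vertices. To save memory, one can color only the $k$-element sets. However, a set forgets which vertex plays which role, and unlike a multiset it cannot record roles by repeating vertices. It is therefore not clear that raising the order can ever make up for the loss. We show that it does on every graph in which no two vertices have nearly the same neighborhood.

## 1.1. Related work

The set-based algorithm $k$-WL$\{\cdot\}$ and its neural architecture are due to Morris et al. [2019]. Vasileiou [2023] studied it together with a multiset variant $k$-WL$\{\{\cdot\}\}$ and proved

$$k\text{-WL}\ \sqsubseteq\ k\text{-WL}\{\{\cdot\}\}\ \sqsubseteq\ k\text{-WL}\{\cdot\}, \tag{1.1}$$

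where $A\sqsubseteq B$ means that $A$ distinguishes every pair of graphs that $B$ distinguishes.

Zhao et al. [2022] proved similar upper bounds for variants with a finer aggregation. Their set variant, $k(\le)$-SetWL, colors all sets of size at most $k$. They also showed that their multiset variant distinguishes some pairs that $(k-1)$-WL does not. This concerns particular graphs of the type introduced by Cai et al. [1992], and does not give a refinement of $(k-1)$-WL. The survey of Kuusisto and Lutz [2026] points out that the exact correspondence with counting logic refers to tuples, whereas the networks of Morris et al. use sets. We know of no published converse to (1.1) for sets and general $k$.

Our counting arguments are in the tradition of the lemmas of Kelly [1957] and Kocay [1981] from graph reconstruction. Our hypothesis is a lower bound on the distinguishing number of Babai [1981].

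## 1.2. Present work

Call a graph *$d$-separated* if, for any two of its vertices, at least $d$ other vertices are adjacent to exactly one of them. Our main result, Theorem 4.4.1, gives for every $k$ an order $m=O(k^{18})$ and a constant $d$ such that

$$m\text{-WL}\{\cdot\}\ \sqsubseteq\ k\text{-WL}\qquad\text{on } d\text{-separated graphs.}$$

On these graphs the three hierarchies in (1.1) thus simulate one another with a polynomial change of order. Only one of the two input graphs has to be $d$-separated. So whenever $k$-WL succeeds and $m$-WL$\{\cdot\}$ fails, both graphs, unless trivial, contain two vertices with nearly equal neighborhoods.

The hypothesis leaves hard instances at every level. It holds for all large primitive strongly regular graphs, whose Weisfeiler-Leman dimension is unbounded [Novotný, 2026].

The proof has two parts. First, we recover information about all small sets from a coloring of the $m$-sets alone. To do so, we simulate deleting a vertex by exchanging it for a vertex of recognizable degree. Second, we recover the order of a tuple by placing it in a larger set, a *frame*, in which its entries have very different degrees. Simulating a round on small frames requires larger ones. We then show that the values on large frames are determined by those on small frames, so the order does not grow with the number of rounds.

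## 1.3. Document structure

Section 2 collects notation and combinatorial tools, and Section 3 recalls the algorithms. Section 4 proves the main theorem and derives its consequences. Section 5 states what remains open.

# 2 Preliminaries

## 2.1. Basic notation

We write $[j]=\{1,\dots,j\}$, $[X]^j$ for the set of $j$-element subsets of $X$, and $\{\{\dots\}\}$ for multisets. We abbreviate $X\cup\{y\}$ and $X\setminus\{x\}$ by $X+y$ and $X-x$. For a vector $\sigma$ of nonnegative integers, $|\sigma|$ is the sum of its entries, and $e_a$ denotes a unit vector. We use three known facts about matrices.

- **(F1)** For every $r$, each 0/1 matrix with sufficiently many distinct rows contains, after permuting rows and columns, an $r\times r$ submatrix of one of three forms: the identity, its complement, or the matrix with ones exactly on and below the diagonal [Balogh and Bollobás, 2005].
- **(F2)** Any $j\ge1$ distinct rows of a 0/1 matrix remain distinct on some set of at most $j-1$ pairwise distinct columns [Bondy, 1972]. Indeed, one can add columns one at a time, each increasing the number of distinct rows.
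- **(F3)** If $j\le m\le n-j$, the inclusion matrix between the $j$-subsets and the $m$-subsets of $[n]$ has rank $\binom nj$ over $\mathbb R$ [Gottlieb, 1966].

**Lemma 2.1.1.** *For every $P\subseteq\{0,1\}^p$ there are distinct positive integers $\nu_1,\dots,\nu_p$ with sum at most $\binom{p+1}2+\binom{|P|}2$ such that $\pi\mapsto\nu\cdot\pi$ is injective on $P$.*

*Proof.* Choose the $\nu_b$ in order, each as small as possible. The number $\nu_b$ must avoid the $b-1$ earlier values, and at most one further value for each pair in $P$ whose last differing coordinate is $b$. ■

## 2.2. Graph theory

Graphs are finite, simple and undirected, and may carry vertex labels. For a vertex set $X$, let $\tau(X)$ be the isomorphism type of the labeled subgraph induced by $X$. For any vertex $u$, let $\deg_X(u)$ be its number of neighbors in $X$.

A vertex $z\notin\{u,v\}$ *separates* $u$ and $v$ if it is adjacent to exactly one of them. A graph is *$d$-separated* if it has at least two vertices and any two vertices have at least $d$ separators.

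Two vertices of $X$ are *twins in $X$* if no vertex of $X$ separates them. This is an equivalence relation. Each twin class is a clique or an independent set, and two twin classes are joined completely or not at all. Deleting vertices from a twin class, while leaving at least two, does not change the twin relation on the remaining vertices, because a deleted separator can be replaced by one of its twins.

A family of disjoint vertex sets of size at least two, called *classes*, is *homogeneous* if each class is a clique or independent and any two classes are joined completely or not at all. We write $\omega(B,C)\in\{0,1\}$ for the adjacency between distinct vertices of classes $B$ and $C$, allowing $B=C$. The *profile* of $B$ is the vector $(\omega(B,C))_C$.

A vertex outside the classes is *uniform* if it is adjacent to all or none of each class. It then has a profile as well. A uniform vertex is *foreign* if no class has its profile. Ramsey's theorem, its bipartite version and the pigeonhole principle give the following.

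- **(F4)** Suppose we are given a bounded number of vertices and a bounded number of sufficiently large vertex sets. Then the sets have subsets of any prescribed size that form a homogeneous family for which the given vertices are uniform.

**Lemma 2.2.1.** *For all $q\ge1$ and $N\ge2$ there is $d$ such that every $d$-separated graph has a homogeneous family of at most $2q+4$ classes of size $N$, with $q$ foreign vertices of pairwise different profiles.*

*Proof.* Put $r=q+2$. We pass to smaller index sets and smaller classes a bounded number of times. We therefore start with enough indices in terms of $q$, and then take $d$ large enough.

Take many vertices and a class of separators for each pair of them, and apply (F4). The vertices have distinct profiles. By (F1), we find a long sequence of vertices $x_i$ and classes $B_i$ such that, on every subsequence, the $x_i$ have distinct profiles. By Ramsey's theorem we may assume $\omega(B_i,B_i)=\alpha$ and $\omega(B_i,B_j)=\beta$ for all $i\ne j$. If $\alpha=\beta$, all classes have the same profile, so any $r$ indices give at least $r-1$ foreign vertices.

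Suppose $\alpha\ne\beta$. Remove two vertices $u_i,v_i$ from each $B_i$, choose a class $C_i$ of their separators, and apply (F4) again. By Ramsey's theorem, pass to indices $1,\dots,r$ on which $\omega(C_l,B_j)$ and $\omega(C_l,C_j)$ depend only on whether $l<j$, $l=j$ or $l>j$. Let $\pi_i$ be the vector with $\alpha$ in position $i$ and $\beta$ elsewhere.

In the family of all $B_j$ and $C_j$, the profiles of $u_i$ and $v_i$ both have $B$-part $\pi_i$, and they differ at $C_i$. If one of $u_i,v_i$ is foreign for every $1<i<r$, we are done.

Otherwise, for some $1<i<r$, these two profiles belong to two different classes. Among the $B_j$, only $B_i$ has $B$-part $\pi_i$. A class $C_l$ with $l\ne i$ has equal entries at $B_i,B_{i+1}$ or at $B_{i-1},B_i$, so its $B$-part is not $\pi_i$. Hence the two classes are $B_i$ and $C_i$. It follows that $\omega(C_l,B_j)$ is $\alpha$ for $l=j$ and $\beta$ otherwise. Since the two profiles differ at $C_i$, we also have $\omega(C_l,C_l)=\beta$.

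Now keep only the classes $C_l$. Each of their profiles has either $0$ or $r-1\ge2$ entries equal to $\alpha$. A vertex of $B_j$ has profile $\pi_j$, with exactly one such entry. One vertex from each $B_j$ thus gives $r$ foreign vertices with distinct profiles. ■

# 3 Weisfeiler-Leman refinement algorithms

## 3.1. k-WL algorithm

As in Vasileiou [2023], $k$-WL denotes the oblivious algorithm, with $k\ge2$. The initial color of a tuple $\mathbf u\in V(G)^k$ records the labels, equalities and adjacencies of its entries. Let $\phi_i(\mathbf u,v)$ be $\mathbf u$ with its $i$-th entry replaced by $v$. In each round, the new color of $\mathbf u$ consists of its old color and, for each $i\in[k]$, the multiset of old colors of $\phi_i(\mathbf u,v)$ over all $v\in V(G)$.

## 3.2. Set based k-WL

Two sets of equal size are *neighbors* if one arises from the other by exchanging one vertex. On $[V(G)]^m$ this defines the Johnson graph. The algorithm $m$-WL$\{\cdot\}$ gives each $S\in[V(G)]^m$ the initial color $\tau(S)$. In each round, the new color of $S$ consists of its old color and the multiset of old colors of its neighbors.

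Each algorithm is run on two graphs with shared color names until the joint partition is stable. It *distinguishes* the graphs if some color occurs a different number of times in them.

# 4 Set based simulation of k-WL

## 4.1. Notation

Fix graphs $G$ and $H$. Let $\Omega_j$ be the disjoint union of $[V(G)]^j$ and $[V(H)]^j$. In particular, $\Omega_0$ has two elements. Every set or tuple below lies in one of the two graphs, and sums over vertices range over that graph. For $f:\Omega_j\to\mathbb R$ define

$$(Uf)(X)=\sum_{x\in X}f(X-x),\qquad (Df)(X)=\sum_{y\notin X}f(X+y),\qquad \widehat f(X)=\sum_{T\in[X]^j}f(T).$$

Here $Uf$ is defined on $\Omega_{j+1}$, $Df$ on $\Omega_{j-1}$, and $\widehat f$ on sets of any size. The maps $U$ and $D$ are transposes of each other.

**Definition 1.** A *closed system of height $h$* consists of vector spaces $\mathcal A_j\subseteq\mathbb R^{\Omega_j}$, for $0\le j\le h$, such that:

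- **(A1)** $\mathcal A_j$ contains all functions of $\tau$ and is closed under pointwise products;
- **(A2)** $U\mathcal A_{j-1}\subseteq\mathcal A_j$ and $D\mathcal A_j\subseteq\mathcal A_{j-1}$ for $1\le j\le h$;
- **(A3)** every function in $\mathcal A_0$ takes the same value on $G$ and $H$.

By polynomial interpolation, any real function of finitely many members of $\mathcal A_j$ belongs to $\mathcal A_j$.

## 4.2. From sets of one size to all small sets

In this section, $G$ is $d$-separated with $d\ge2m$, and $m$-WL$\{\cdot\}$ does not distinguish $G$ and $H$. The two graphs then have the same order $n\ge2m$. Let $c$ be the stable coloring of $\Omega_m$. We extend it to smaller sets by

$$c_0=c,\qquad c_{i+1}(T)=\bigl(\tau(T),\ \{\{c_i(T+z)\mid z\notin T\}\}\bigr)\quad\text{for }T\in\Omega_{m-i-1}.$$

A vertex $y\notin T$ is a *marker* of $T$ if $|\deg_T(y)-\deg_T(u)|\ge4$ for all $u\in T$. We call $\deg_T(y)$ its degree. A set is *good* if it has two markers whose degrees differ by at least $4$. A set $X$ is *$e$-safe* if every $Z$ with $|Z\triangle X|\le e$ is good.

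**Lemma 4.2.1.** *There is an absolute constant $C\ge2$ such that the following holds for $h\ge1$, $m\ge Ch^3$, and $d$ large enough in terms of $m$. There is $B\in[V(G)]^m$ such that every set in $\Omega_m$ of color $c(B)$ is $6h$-safe.*

*Proof.* Put $q=6h+2$. Call an $m$-set $B$ *$g$-rich* if there are $y_1,\dots,y_q\notin B$ such that the numbers $\deg_B(y_l)$ differ by at least $g$ from each other and from every $\deg_B(u)$ with $u\in B$.

Take $p\le2q+4$ classes of size $m$ and foreign vertices $y_1,\dots,y_q$ from Lemma 2.2.1. Apply Lemma 2.1.1 to the profiles of the classes and of these vertices. The resulting weights have sum $\bar\nu=O(h^2)$. Form an $m$-set $B$ by taking $m\nu_b/\bar\nu$ vertices from class $b$, rounded up or down. A vertex with profile $\pi$, or in a class with profile $\pi$, has degree into $B$ within $p+1$ of $(m/\bar\nu)\,\nu\cdot\pi$. Hence $B$ is $(12h+10)$-rich if $C$ is large enough.

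Let $c(B')=c(B)$ and fix $x\in B$. For each $l$, the set $B'$ has a neighbor $B'-x'+y_l'$ of the same isomorphism type as $B-x+y_l$. An exchange changes the degree of a retained vertex by at most one, and $B'$ has the same degree sequence as $B$. So the isomorphism must match $y_l$ with $y'_l$. Thus $|\deg_{B'}(y'_l)-\deg_B(y_l)|\le1$, and $B'$ is $(12h+8)$-rich.

Finally, let $|Z\triangle B'|\le6h$. The numbers $\deg_Z(y'_l)$ differ by at least $8$ from each other and from the degrees in $Z$ of the vertices of $Z\cap B'$. Discard $l$ if $|\deg_Z(u)-\deg_Z(y'_l)|\le3$ for some $u\in Z\setminus B'$. This includes the case $y'_l\in Z$. Each $u$ discards at most one index, so at least two remain. They show that $Z$ is good. ■

The next lemma shows that, on safe sets, exchanges simulate deletions.

**Lemma 4.2.2.** *Let $h<m$, and let $S,S'\in\Omega_m$ be $4h$-safe with $c(S)=c(S')$. Then for every $i\le h$,*

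$$\{\{c_i(S\setminus Y)\mid Y\in[S]^i\}\}=\{\{c_i(S'\setminus Y)\mid Y\in[S']^i\}\}.$$

*Proof.* Let $(E_i)$ be the following statement: two $3i$-safe sets in $\Omega_{m-i}$ with equal $c_i$-colors have equal multisets of $c_i$-colors of neighbors. Stability gives $(E_0)$. Assuming $(E_i)$ for some $i<h$, we prove two claims and then $(E_{i+1})$.

**Claim 1.** *Let $T,T'\in\Omega_{m-i-1}$ be $(3i+1)$-safe. Suppose that $y$ is a marker of $T$ of degree $\delta$, that $y'\notin T'$ has $\deg_{T'}(y')=\delta$, and that $c_i(T+y)=c_i(T'+y')$. Then $c_{i+1}(T)=c_{i+1}(T')$.*

The only vertex of degree $\delta$ in $T+y$ is $y$. Hence $\tau(T)=\tau(T')$, and $y'$ is a marker of $T'$.

Consider the neighbors of $T+y$ in which no vertex has degree within $1$ of $\delta$. Such a neighbor cannot retain $y$. These neighbors are therefore exactly the sets $T+z$ with $|\deg_T(z)-\delta|\ge2$. The same holds for $T'+y'$. By $(E_i)$, these extensions of $T$ and of $T'$ have the same multiset of colors.

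As $T$ is good, it has a marker $y_2$ with degree $\delta_2$ satisfying $|\delta_2-\delta|\ge2$, and it has markers of two degrees at distance at least $4$. The color of $T+z$ determines $\deg_T(z)$ through the number of edges. So any marker of $T$ whose degree lies in a range already matched corresponds to a marker of $T'$ with the same degree and the same color of the extension. We may repeat the argument from that pair of markers.

If some marker degree is at distance at least $3$ from $\delta$, one repetition covers all remaining degrees. Otherwise $\delta-2$ and $\delta+2$ are both marker degrees, and repeating from both covers all degrees. Hence all extensions of $T$ and of $T'$ have the same multiset of colors.

**Claim 2.** *If $X,X'\in\Omega_{m-i}$ are $(3i+2)$-safe and $c_i(X)=c_i(X')$, then*
$$\{\{c_{i+1}(X-x)\mid x\in X\}\}=\{\{c_{i+1}(X'-x)\mid x\in X'\}\}.$$

Fix $T=X-x$ and put $\gamma=c_{i+1}(T)$. Since $T$ is good, it has a marker $y$ whose degree $\delta$ satisfies $|\delta-\deg_X(x)|\ge2$. No vertex of $X$, and hence none of $X'$, has degree within $1$ of $\delta$. Put $\beta=c_i(T+y)$, and let $N\ge1$ be the number of extensions $T+z$ of color $\beta$.

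If a neighbor $X'-x'+y'$ has color $\beta$, its vertex of degree $\delta$ must be $y'$. Claim 1 then gives $c_{i+1}(X'-x')=\gamma$. Conversely, if $c_{i+1}(X'-x')=\gamma$, then $X'-x'$ has exactly $N$ extensions of color $\beta$, and none of them is $X'$. So $X'$ has exactly

$$N\cdot|\{x'\in X'\mid c_{i+1}(X'-x')=\gamma\}|$$

neighbors of color $\beta$. The same formula holds for $X$. By $(E_i)$, the color $\gamma$ has equal multiplicity in the two multisets. As they have the same size, Claim 2 follows.

To prove $(E_{i+1})$, take $(3i+3)$-safe sets $T,T'$ of equal $c_{i+1}$-color. Match their extensions $T+z$ and $T'+z'$ by $c_i$-color, and apply Claim 2 to each matched pair. After removing the copies of $T$ and $T'$, what remains lists every neighbor once. This completes the induction.

Finally, deleting $l<h$ vertices from a $4h$-safe set leaves a $(3l+2)$-safe set. We can therefore apply Claim 2 repeatedly, starting from $S,S'$. After $i$ steps, each $Y$ has been listed $i!$ times. ■

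**Proposition 4.2.3.** *Under the assumptions of Lemma 4.2.1, the pair $G,H$ has a closed system of height $h$.*

*Proof.* For $j\le h$, let $\mathcal A_j$ consist of all $f:\Omega_j\to\mathbb R$ such that the restriction of $\widehat f$ to $\Omega_m$ is a function of $c$. This includes all functions of $\tau$. Property (A3) holds because some color occurs in both graphs. Closure under $U$ follows from $\widehat{Uf}=(m-j)\widehat f$ on $\Omega_m$.

For $j\ge1$ and any set $X$, splitting subsets according to whether they contain $y$ gives

$$\sum_{y\notin X}\widehat f(X+y)=(n-|X|-j)\,\widehat f(X)+\widehat{Df}(X). \tag{4.1}$$

Sum this over $X=S-x$ with $x\in S\in\Omega_m$. The left side becomes $m\widehat f(S)$ plus the sum of $\widehat f$ over the neighbors of $S$. The right side becomes a constant multiple of $\widehat f(S)$ plus $(m-j+1)\widehat{Df}(S)$. Stability of $c$ now gives closure under $D$.

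It remains to prove closure under products. For $f\in\mathcal A_j$ and $i\le h$, the restriction of $\widehat f$ to $\Omega_{m-i}$ is a function of $c_i$. This follows from (4.1) by induction on $j$ and, for fixed $j$, on $i$, because $n-(m-i)-j>0$.

Let $f,g\in\mathcal A_j$. For $S\in\Omega_m$ and $0\le i\le j$,

$$\sum_{Y\in[S]^i}\widehat f(S\setminus Y)\,\widehat g(S\setminus Y)=\sum_{T,T'\in[S]^j}\binom{m-|T\cup T'|}{i}f(T)g(T'). \tag{4.2}$$

As $i$ varies, these binomial coefficients span the polynomials of degree at most $j$ in $|T\cup T'|$. That quantity lies in $\{j,\dots,2j\}$. Hence a fixed linear combination of the sums (4.2) keeps only the terms with $T=T'$, and equals $\widehat{fg}(S)$.

Let $B$ be as in Lemma 4.2.1. Let $\mathcal R\subseteq\Omega_m$ consist of the sets within $h$ exchanges of a set of color $c(B)$. By stability, $\mathcal R$ is a union of color classes. Its members are $4h$-safe. Lemma 4.2.2 and (4.2) therefore show that $\mathbf 1_{\mathcal R}\,\widehat{fg}$ is a function of $c$.

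Let $L$ map $\varphi\in\mathbb R^{\Omega_j}$ to the restriction of $\widehat\varphi$ to $\Omega_m$. Within each graph, $LL^{\mathsf T}$ has entries $\binom{|S\cap S'|}{j}$, which depend only on distance in the Johnson graph. That graph is distance-regular, so $LL^{\mathsf T}$ is a polynomial in its adjacency matrix [Brouwer et al., 1989], with the same polynomial for $G$ and $H$. Thus $L^{\mathsf T}$ maps functions of $c$ into $\mathcal A_j$. Consequently the map $K=L^{\mathsf T}\mathbf 1_{\mathcal R}L$ satisfies

$$K\mathcal A_j\subseteq\mathcal A_j\qquad\text{and}\qquad K(fg)\in\mathcal A_j.$$

**Claim 3.** *$K$ is injective.*

If $K\varphi=0$, then $\varphi^{\mathsf T}K\varphi=0$, so $\widehat\varphi$ vanishes on $\mathcal R$. Given $S\in\Omega_m$, take $B'$ of color $c(B)$ in the same graph. Pair the vertices of $B'\setminus S$ with those of $S\setminus B'$. On the sets obtained from $B'$ by performing some of these exchanges, $\widehat\varphi$ is a multilinear polynomial of degree at most $j$ in the indicators of the exchanges. It vanishes whenever at most $j$ indicators are one, so it is zero. Thus $L\varphi=0$, and $\varphi=0$ by (F3).

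By Claim 3, $K$ maps $\mathcal A_j$ onto itself, and $K(fg)\in\mathcal A_j$ forces $fg\in\mathcal A_j$. ■

## 4.3. From sets to tuples

Fix $k\ge2$ and put

$$s=2k^2,\qquad t=s+1,\qquad M=6t,\qquad h=Mt^2+t.$$

In this section we assume that $G,H$ have a closed system of height $h$, and that $G$ is $d$-separated with $d$ large enough in terms of $k$. We write $\mathcal A$ for $\mathcal A_j$ when the size is clear.

Call a linear map *admissible* if it is a linear combination of compositions of $U$, $D$ and multiplications by members of $\mathcal A$, all acting on sets of size at most $h$. Admissible maps preserve $\mathcal A$, and their transposes are admissible. The map $f\mapsto\widehat f$, restricted to sets of one size, is a multiple of a power of $U$ and so is admissible.

The graph $H$ is also $d$-separated. It has the same order as $G$ because $D\mathbf 1\in\mathcal A_0$. A vertex $z$ separates $u,v$ exactly when $\{u,v,z\}$ spans one more edge than $\{u,v\}$, so the number of separators is a function in $\mathcal A_2$. By (A1)–(A3), the two graphs have equally many pairs with fewer than $d$ separators.

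**Definition 2.** A *template* is an unlabeled graph $F$ with at most $h$ vertices whose twin classes, indexed by a set $I$, satisfy the following.

1. At most $t$ classes are singletons. The others, called *large*, have sizes $M\nu_a$ for pairwise different positive integers $\nu_a$.
2. Let $\omega(a,b)$ be the adjacency between distinct vertices of classes $a$ and $b$. Define the *level* of $a$ as $\lambda_a=\sum_{b\text{ large}}\nu_b\,\omega(a,b)$. Different singleton classes have different levels.

We fix one template from each isomorphism class. Let $\rho\in\mathbb Z_{\ge0}^I$ be supported on the large classes, with $|\rho|\le4t$. An *$(F,\rho)$-frame* is a vertex set $S$ that induces, ignoring labels, a copy of $F$ with $\rho_a$ vertices deleted from each class $a$.

These deletions do not change the twin relation. The large classes can still be recognized by their sizes, and the singletons by their levels. A frame therefore has well-defined classes $S_a$. The *shape* of $Z\subseteq S$ is $(|Z\cap S_a|)_{a\in I}$. A tuple $\mathbf a\in I^j$ is *spread* if its entries have pairwise different levels. In that case we write $S_{\mathbf a}=S_{a_1}\times\dots\times S_{a_j}$.

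**Lemma 4.3.1.** *Every tuple $\mathbf u$ of $j\le t$ distinct vertices lies in $S_{\mathbf a}$ for some $(F,0)$-frame $S$ and some spread $\mathbf a$.*

*Proof.* For $j\le1$, take the entries of $\mathbf u$ as $S$. Otherwise take a class of separators for each pair of entries, and apply (F4) with class size $Mt^2$. By (F2), keep $p\le j-1$ classes $B_b$ that have different neighborhoods among the $u_i$ and give the $u_i$ different profiles.

Take the $u_i$ and at least two vertices from each $B_b$. A twin class of this set contains at most one $u_i$ and meets at most one $B_b$. Which $u_i$ joins which $B_b$ does not depend on the numbers of vertices taken.

Apply Lemma 2.1.1 to the profiles of the $u_i$, obtaining weights with sum at most $t^2$. Take $M\nu_b-1$ vertices from $B_b$ if some $u_i$ joins it, and $M\nu_b$ otherwise. The level of the class of $u_i$ is then the weighted sum of its profile. These levels are distinct, and the set has at most $h$ vertices. ■

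**Lemma 4.3.2.** *Fix $F$, $\rho$ and a shape $\sigma$ with $|\rho|+|\sigma|\le4t$. The two maps*

$$f\mapsto\Bigl(S\mapsto\sum_{Z\subseteq S\text{ of shape }\sigma}f(S\setminus Z)\Bigr),\qquad f\mapsto\Bigl(S\mapsto\sum_{Z\subseteq S\text{ of shape }\sigma}f(Z)\Bigr),$$

*with value zero outside the $(F,\rho)$-frames, are admissible.*

*Proof.* Up to a constant factor, the first sum runs over sequences of distinct vertices, each from a prescribed class. The indicator of a singleton class equals the indicator of its level minus the indicators of the large classes on that level. Substitute this and expand. Since $S\setminus Z$ does not depend on the order of the sequence, we may reorder each term. First come the vertices prescribed to lie in a large class, and then those prescribed to lie on a level.

Delete the vertices in this order. During the first phase, the current set $X$ is an $(F,\rho')$-frame for a known $\rho'$. A vertex $v$ lies in the large class $a$ exactly when $X-v$ is an $(F,\rho'+e_a)$-frame. Indeed, deleting from another large class gives different class sizes, and deleting a singleton leaves fewer twin classes.

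During the second phase, a vertex on level $\lambda$ has degree in $X$ between $M\lambda-4t-1$ and $M\lambda+t$. These intervals are disjoint for different $\lambda$. So the level of $v$ is determined by the number of edges lost on passing to $X-v$.

In both phases, the condition on $v$ depends only on $\tau(X)$ and $\tau(X-v)$. Each step is therefore a sum of maps $\mathbf 1_{\tau=\alpha}\,U\,\mathbf 1_{\tau=\beta}$, and the first map is admissible.

For the second map, inclusion and exclusion gives

$$f(Z)=\sum_{Y\subseteq Z}(-1)^{|Y|}\,\widehat f(S\setminus Y).$$

The number of sets $Z$ of shape $\sigma$ containing $Y$ depends only on the shape of $Y$. Hence the second map is a linear combination of maps of the first kind, applied to $\widehat f$. ■

From now on, a *function of arity $j$* is a real function on the $j$-tuples of distinct vertices of $G$ and of $H$. For such a function $\varphi$ and a spread $\mathbf a\in I^j$, define

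$$\langle\varphi\rangle_{F,\rho,\mathbf a}(S)=\sum_{\mathbf x\in S_{\mathbf a}}\varphi(\mathbf x)$$

on $(F,\rho)$-frames, and as zero on other sets of that size. We call $\varphi$ *$e$-readable* if these functions lie in $\mathcal A$ for all $F$, all spread $\mathbf a$, and all $\rho$ with $|\rho|\le e$.

Readability is preserved by linear combinations and by permuting arguments. It is also preserved by adding an unused argument, which multiplies each sum by a class size.

For $f:\Omega_l\to\mathbb R$ and $l\le j\le t$, let $f^\circ$ be the function of arity $j$ given by $f^\circ(\mathbf u)=f(\{u_1,\dots,u_l\})$. Lemma 4.3.2 shows that

$$f\mapsto\langle f^\circ\rangle_{F,\rho,\mathbf a}\ \text{ is admissible whenever }|\rho|\le3t. \tag{4.3}$$

In particular, $f^\circ$ is $3t$-readable if $f\in\mathcal A_l$.

An entry of a tuple may lie in a large class, so $S_{\mathbf a}$ can contain many tuples. Products can be formed nevertheless.

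**Lemma 4.3.3.** *If $\varphi$ and $\psi$ are $e$-readable of arity $j\le e\le 4t$, then $\varphi\psi$ is $(e-j)$-readable.*

*Proof.* Fix $F$ and $\mathbf a$, and omit them from the notation. Let $Q$ be the set of $i$ for which $a_i$ is large. For $R\subseteq Q$ put $\sigma_R=\sum_{i\in R}e_{a_i}$. On an $(F,\rho)$-frame $S$ we have

$$\langle\varphi\psi\rangle_\rho(S)=\sum_{R\subseteq Q}\ \prod_{i\in Q\setminus R}\bigl(2-|S_{a_i}|\bigr)\sum_{Z\text{ of shape }\sigma_R}\bigl(\langle\varphi\rangle_{\rho+\sigma_R}\,\langle\psi\rangle_{\rho+\sigma_R}\bigr)(S\setminus Z). \tag{4.4}$$

To see this, take $\mathbf x,\mathbf x'\in S_{\mathbf a}$. The inner sum counts $\varphi(\mathbf x)\psi(\mathbf x')$ exactly $\prod_{i\in R}(|S_{a_i}|-|\{x_i,x'_i\}|)$ times. Its total coefficient is thus $\prod_{i\in Q}(2-|\{x_i,x'_i\}|)$. This is one if $\mathbf x=\mathbf x'$ and zero otherwise, since entries in singleton classes always agree. Now apply (A1) and Lemma 4.3.2. ■

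The next lemma removes the frame and sums over chosen positions of the tuple.

**Lemma 4.3.4.** *Let $\Phi$ be $2t$-readable of arity $j\le t$, and let $0\le l\le j$. Then the following function lies in $\mathcal A_l$:*

$$X\mapsto\sum_{\mathbf u:\ \{u_1,\dots,u_l\}=X}\Phi(\mathbf u).$$

*Proof.* For $T\in\Omega_j$, let $w(T)$ count the $(F,0)$-frames, over all templates $F$, that contain $T$ and place its vertices on distinct levels. The function $w$ is a sum of transposes of maps of the second kind in Lemma 4.3.2, applied to the constant one. Hence $w\in\mathcal A_j$. It is positive by Lemma 4.3.1, so $1/w\in\mathcal A_j$. By (4.3) and Lemma 4.3.3, the function $\Psi=\Phi\cdot(1/w)^\circ$ is $t$-readable.

For each $F$ and spread $\mathbf a\in I^j$, consider the linear map

$$\Lambda_{F,\mathbf a}:\ f\mapsto\langle f^\circ\Psi\rangle_{F,0,\mathbf a},\qquad f\in\mathbb R^{\Omega_l}.$$

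Identity (4.4) holds for arbitrary functions. It expresses $\Lambda_{F,\mathbf a}$ through the maps (4.3), multiplications by $\langle\Psi\rangle_{\sigma_R}\in\mathcal A$, and the maps of Lemma 4.3.2. So $\Lambda_{F,\mathbf a}$ is admissible, and $\sum_{F,\mathbf a}\Lambda_{F,\mathbf a}^{\mathsf T}\mathbf 1\in\mathcal A_l$.

The value of this function at $X$ is the sum of $\Psi(\mathbf u)$ over all $F,\mathbf a,S$ and all $\mathbf u\in S_{\mathbf a}$ with $\{u_1,\dots,u_l\}=X$. Each such $\mathbf u$ occurs exactly $w(\{u_1,\dots,u_j\})$ times, which cancels the factor $1/w$. ■

Each product uses up some readability. To restore it, we pass through small sets. The *pattern* of a tuple $\mathbf u$ of length $i$ is the graph on $[i]$ that records which entries are adjacent. A function $\varphi$ of arity $j\le k$ is *visible* if, for every $j\le i\le s$ and every graph $\alpha$ on $[i]$, the function

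$$\varphi^\alpha(X)=\sum_{\substack{\mathbf u\text{ an ordering of }X\\ \text{with pattern }\alpha}}\varphi(u_1,\dots,u_j)$$

lies in $\mathcal A_i$.

**Lemma 4.3.5.** *Let $\varphi$ have arity $j\le k$. If $\varphi$ is $2t$-readable, then it is visible. If $\varphi$ is visible, then it is $3t$-readable.*

*Proof.* All tuples in $S_{\mathbf a}$ have the same pattern, determined by $F$ and $\mathbf a$. Hence multiplying by any function of the pattern preserves readability. The first assertion now follows from Lemma 4.3.4.

For the second, fix $F$, a spread $\mathbf a$, and $\rho$ with $|\rho|\le3t$. The case $j=0$ follows from (A3), so let $j\ge1$. The rows $\omega(a_i,\cdot)$, restricted to the large classes, are distinct because their levels are. By (F2), choose large classes $b_1,\dots,b_p$ with $p\le j-1$ such that the matrix $(\omega(a_i,b_l))$ has distinct rows and distinct columns. A class $b_l$ may equal some $a_i$.

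For $\zeta\in\prod_{l=1}^p\{3l,3l+1\}$, consider the shape

$$\sigma_\zeta=\sum_{i=1}^j e_{a_i}+\sum_{l=1}^p\zeta_l\,e_{b_l}.$$

Its size is at most $2k^2=s$. All subsets $Z$ of this shape in $(F,\rho)$-frames induce the same unlabeled graph $\alpha_\zeta$. By the choice of the $b_l$, each twin class of $Z$ meets at most one $S_{a_i}$ and at most one $S_{b_l}$. Which of these fall together does not depend on $\zeta$. Let $Z_i$ be the twin class that meets $S_{a_i}$.

The twin class meeting $S_{b_l}$ has size $3l$, $3l+1$ or $3l+2$. The remaining twin classes are singletons, and they differ in their adjacency to the former ones. So the automorphisms of $\alpha_\zeta$ are exactly the permutations that preserve each twin class. Number the vertices of $\alpha_\zeta$ so that vertex $i$ lies in the class corresponding to $Z_i$. Then

$$g_\zeta(Z)=\sum_{\mathbf x\in Z_1\times\dots\times Z_j}\varphi(\mathbf x)$$

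is a fixed positive multiple of $\varphi^{\alpha_\zeta}(Z)$. Let $E_\zeta(S)$ be the average of $g_\zeta(Z)$ over the subsets of $S$ of shape $\sigma_\zeta$, and zero outside the frames. Visibility and Lemma 4.3.2 give $E_\zeta\in\mathcal A$.

Let $\eta_a$ be the uniform probability measure on $S_a$. For a random $Z$, the sets $Z_i$ are independent, since they are drawn from disjoint collections of classes. The expected counting measure of $Z_i$ is $\eta_{a_i}+\zeta_l\eta_{b_l}$ if $Z_i$ meets $S_{b_l}$, and $\eta_{a_i}$ if it meets none of them. Thus $E_\zeta(S)$ is the integral of $\varphi$ against the product of these measures.

This integral is a polynomial in $\zeta$ of degree at most one in each variable. Its value at $\zeta=0$ is $\langle\varphi\rangle_{F,\rho,\mathbf a}(S)/|S_{\mathbf a}|$. Linear extrapolation in each variable writes this value as a combination of the $E_\zeta(S)$, with coefficients independent of $S$. Hence $\langle\varphi\rangle_{F,\rho,\mathbf a}\in\mathcal A$. ■

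**Lemma 4.3.6.** *Constants, label indicators and the adjacency indicator are visible. Within arity at most $k$, visibility is preserved by linear combinations, products, permuting arguments, adding unused arguments, and summing over an argument.*

*Proof.* By Lemma 4.3.5, being visible, $2t$-readable and $3t$-readable are equivalent for these arities. The listed functions have the form $f^\circ$ with $f\in\mathcal A$. Products are covered by Lemma 4.3.3, since $3t-k\ge2t$. Only summation remains.

Let $\varphi$ be visible of arity $j+1$, and let $\psi(\mathbf x)=\sum_v\varphi(\mathbf x,v)$, where $v$ is not an entry of $\mathbf x$. Fix a graph $\alpha$ on $[i]$ with $j\le i\le s$. With $\mathbf u$ running over the orderings of $X$ with pattern $\alpha$,

$$\psi^\alpha(X)=\sum_{\mathbf u}\sum_{l=j+1}^{i}\varphi(u_1,\dots,u_j,u_l)+\sum_{\mathbf u}\sum_{v\notin X}\varphi(u_1,\dots,u_j,v).$$

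Both terms have the form treated in Lemma 4.3.4, with arities $i$ and $i+1\le t$. The functions being summed arise from $\varphi$ by adding and permuting arguments, taking linear combinations, and multiplying by a function of the pattern. They are therefore $2t$-readable, and $\psi^\alpha\in\mathcal A_i$. ■

**Proposition 4.3.7.** *For every $k\ge2$ there are $h=O(k^6)$ and $d$ such that the following holds. If $G$ is $d$-separated and $G,H$ have a closed system of height $h$, then $k$-WL does not distinguish $G$ and $H$.*

*Proof.* Restricting a function on all $k$-tuples to one pattern of equalities gives a function of the distinct entries. Let $\mathcal V$ consist of the functions all of whose restrictions are visible. By Lemma 4.3.6, $\mathcal V$ is an algebra containing the indicators of the initial colors of $k$-WL.

If $f\in\mathcal V$, then $\mathbf u\mapsto\sum_v f(\phi_i(\mathbf u,v))$ also lies in $\mathcal V$. Indeed, fix the equalities of $\mathbf u$, and let $\mathbf x$ list the distinct entries at positions other than $i$. Each term in which $v$ is an entry of $\mathbf x$ is a restriction of $f$. The remaining terms sum a restriction of $f$ over one argument. Lemma 4.3.6 applies to both.

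The indicator of a color in the next round is a polynomial in the current color indicators and these sums. By induction, all color indicators lie in $\mathcal V$. Summing their restrictions over all arguments shows that the number of tuples of each color is a visible function of arity zero. It thus lies in $\mathcal A_0$, and by (A3) it is the same in $G$ and $H$. ■

## 4.4. Algorithms comparison

**Theorem 4.4.1.** *There is an absolute constant $C'$ such that, for all $k\ge2$ and $m\ge C'k^{18}$, there is $d=d(m)$ with the following property. If $G$ is $d$-separated and $H$ is any graph that $k$-WL distinguishes from $G$, then $m$-WL$\{\cdot\}$ distinguishes $G$ and $H$.*

*Proof.* Take $h=O(k^6)$ from Proposition 4.3.7. Choose $C'$ so that $m\ge Ch^3$, and choose $d$ large enough for Propositions 4.2.3 and 4.3.7. As $k\le m$, this choice can be made in terms of $m$ alone. If $m$-WL$\{\cdot\}$ does not distinguish $G$ and $H$, the first proposition gives a closed system of height $h$. The second then shows that $k$-WL does not distinguish them. ■

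For the algorithm of Zhao et al. [2022], order $O(k^6)$ suffices. Their $h(\le)$-SetWL aggregates over subsets and supersets. When it fails on a pair, the functions of its stable colors, with the constants as $\mathcal A_0$, already form a closed system of height $h$.

A strongly regular graph is *primitive* if it and its complement are connected.

**Corollary 4.4.2.** *Let $k\ge2$ and $m\ge C'k^{18}$. For every sufficiently large primitive strongly regular graph $G$, each graph distinguished from $G$ by $k$-WL is distinguished from $G$ by $m$-WL$\{\cdot\}$.*

*Proof.* We use the counting argument of Babai [1981]. Let $G$ have order $n$ and degree $\kappa$. Both $G$ and its complement have diameter two, so $\kappa$ and $n-1-\kappa$ are at least $\sqrt{n-1}$.

The number of separators of a pair depends only on whether it is an edge. Let $d_0$ be the smaller of the two values. Any two vertices are linked by at most two pairs attaining $d_0$, so they have at most $2d_0+1$ separators. Each vertex separates $\kappa(n-1-\kappa)$ pairs. Hence

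$$2d_0+1\ge\frac{2\kappa(n-1-\kappa)}{n-1}\ge\sqrt{n-1},$$

and Theorem 4.4.1 applies for large $n$. ■

The theorem also applies to every graph without 4-cycles and with minimum degree at least $d/2+2$.

## 4.5. Neural architectures based on set variants

A set-based GNN of order $m$ is a message-passing network on the Johnson graph, with initial features that encode $\tau$. A tuple-based GNN of order $k$ aggregates as $k$-WL does, so its features are functions of the $k$-WL colors. We say that a network distinguishes two graphs if their multisets of final features differ.

**Corollary 4.5.1.** *Let $k,m,d$ be as in Theorem 4.4.1, and let $G$ be $d$-separated. If a tuple-based GNN of order $k$, of any depth, distinguishes $G$ and $H$, then some set-based GNN of order $m$ distinguishes them.*

*Proof.* The graphs are distinguished by $k$-WL, and hence by $m$-WL$\{\cdot\}$. For every labeled graph and every number of rounds, some message-passing network induces the same partition as color refinement [Morris et al., 2019, Theorem 2]. Apply this to the disjoint union of the two Johnson graphs, labeled by $\tau$. ■

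# 5 Conclusion

On graphs without near-twins, discarding both the order and the repetitions of a tuple costs at most a polynomial increase in the order of the algorithm. On this class, the one-directional comparison (1.1) becomes a mutual simulation.

We have not proved the converse for all graphs. The hypothesis excludes graphs of small maximum degree, and our frames cannot be built when two vertices have few separators. The proof also uses all exchanges, so it does not cover the local set variant. Finally, $d$ comes from Ramsey's theorem and we have not optimized the exponent $18$, so the theorem gives no guarantee for the small orders used in practice.

# Bibliography

László Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113:553–568, 1981.

József Balogh and Béla Bollobás. Unavoidable traces of set systems. *Combinatorica*, 25:633–643, 2005.

J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202, 1972.

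A. E. Brouwer, A. M. Cohen, and A. Neumaier. *Distance-Regular Graphs*. Springer, 1989.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

D. H. Gottlieb. A certain class of incidence matrices. *Proceedings of the American Mathematical Society*, 17:1233–1237, 1966.

Paul J. Kelly. A congruence theorem for trees. *Pacific Journal of Mathematics*, 7:961–968, 1957.

W. L. Kocay. On reconstructing spanning subgraphs. *Ars Combinatoria*, 11:301–313, 1981.

Antti Kuusisto and Carsten Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

Tomáš Novotný. The Weisfeiler–Leman dimension of strongly regular graphs. arXiv:2612.29404, 2026.

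A. Vasileiou. *The Expressive Power of (Multi)Set-based Higher-order Graph Neural Networks*. Master's thesis, Delft University of Technology, 2023.

Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

Lingxiao Zhao, Louis Härtel, Neil Shah, and Leman Akoglu. A practical, progressively-expressive GNN. In *NeurIPS*, 2022.
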